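# Asymptotics of convex–concave minimax stochastic programs via the scalar central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Shapiro (2008) on the optimal value of the sample average approximation (SAA) of a convex–concave minimax stochastic program. The assumptions are the original ones: an iid sample, closed convex feasible sets in finite dimensions, nonempty bounded primal and dual solution sets, and a square integrable integrand with a square integrable Lipschitz constant. Convexity bounds the remainder of the expansion by finitely many averages of iid mean zero vectors. As a result, the proof needs no functional central limit theorem, delta method or differentiability of the optimal value.

*Keywords:* Sample average approximation; Minimax stochastic programming; Saddle point; Nonanticipativity multiplier; Central limit theorem

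## 1. Introduction

Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$, let $\xi$ be a random vector with distribution $P$ on $\Xi\subset\mathbb R^d$, and let $F:X\times Y\times\Xi\to\mathbb R$. We are concerned with the problem

$$\min_{x\in X}\max_{y\in Y}\{f(x,y):=\mathbb E[F(x,y,\xi)]\}\tag{1.1}$$

and with its sample average approximation (SAA)

$$\min_{x\in X}\max_{y\in Y}\Big\{\hat f_N(x,y):=\frac1N\sum_{j=1}^NF(x,y,\xi^j)\Big\},\tag{1.2}$$

built from independent copies $\xi^1,\xi^2,\dots$ of $\xi$. Their optimal values are denoted by $v^*$ and $\hat v_N$. Suppose that $F(\cdot,\cdot,\xi)$ is *convex–concave* (convex in $x$ and concave in $y$) and that the set $X^*\times Y^*$ of saddle points of $f$ is nonempty and bounded. For closed convex $X$ and $Y$, and under the Lipschitz and second moment conditions listed in Section 3, Shapiro (2008, Theorem 3.1) proved that

$$\hat v_N=\min_{x\in X^*}\max_{y\in Y^*}\hat f_N(x,y)+o_p(N^{-1/2}).\tag{1.3}$$

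In particular, $\hat v_N$ is asymptotically normal when the saddle point is unique.

The original proof has four ingredients:

- a consistency theorem, which reduces the problem to compact sets;
- Hadamard directional differentiability of the minimax value tangentially to the cone of convex–concave functions, adapted from Gol'shtein (1972);
- the infinite dimensional delta theorem of Shapiro (1991);
- a central limit theorem (CLT) in the space of continuous functions, whose usual proof requires chaining.

The result is reproduced in Shapiro et al. (2009, Theorem 5.10), and the extensions in Meitz and Shapiro (2025) also use differentiability, the delta theorem and the functional CLT. We know of no earlier proof of (1.3) by another route.

We prove (1.3) under the same assumptions without invoking any of these four results. Cover the saddle set by $O(\delta^{-m-n})$ balls of radius $\delta$. To each center we attach one sample average of iid mean zero vectors, with variance bounded independently of $\delta$. For large $N$, the remainder in (1.3) is at most $\delta$ times the largest norm of these averages. The scalar CLT and a union bound then finish the proof. Besides the CLT and the strong law of large numbers for real random variables, we use two textbook facts.

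**(F1)** A continuous convex–concave function on a product of nonempty compact convex subsets of Euclidean spaces has a saddle point (Rockafellar, 1970, Section 37).

**(F2)** A finite continuous convex function on a Hilbert space has a subgradient at every point (Ekeland and Temam, 1976, Chapter I).

Several of the ideas are borrowed. Comparing two saddle values by crossing their saddle points is the standard device behind envelope theorems (Gol'shtein, 1972; Milgrom and Segal, 2002). Our mean zero vectors are nonanticipativity multipliers in the sense of Rockafellar and Wets (1976). Linearization of a convex sample average at one true solution is used for finite sample bounds by Guigues et al. (2017) and, together with a covering argument, by Carmon et al. (2023). Convexity also replaces empirical process arguments in the theory of M-estimators with a unique population minimizer (Pollard, 1991; Niemiro, 1992). What we add is the observation that linearizing at the points of a single net of the saddle set gives the full expansion (1.3), with no uniqueness assumption.

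Section 2 contains two inequalities of convex analysis, and Section 3 combines them to prove (1.3). Section 4, which is not needed for (1.3), shows that the first inequality also yields the abstract limit theorem of Shapiro (2008) in a few lines.

## 2. Two convexity inequalities

Throughout this section $X$ and $Y$ are nonempty, closed and convex. We put $Z:=X\times Y$ and $k:=m+n$, and use Euclidean norms. Let $f:Z\to\mathbb R$ be any continuous convex–concave function whose set $S$ of saddle points is nonempty and bounded. Then $S=X^*\times Y^*$, where

$$X^*:=\arg\min_{x\in X}\sup_{y\in Y}f(x,y),\qquad Y^*:=\arg\max_{y\in Y}\inf_{x\in X}f(x,y)$$

are convex and compact. For $\phi:Z\to\mathbb R$ write

$$V(\phi):=\inf_{x\in X}\sup_{y\in Y}\phi(x,y),\qquad V_S(\phi):=\inf_{x\in X^*}\sup_{y\in Y^*}\phi(x,y).$$

With $v^*:=V(f)$, the saddle point property reads

$$f(a,y)\le v^*\le f(x,b)\qquad\text{for all }(a,b)\in S,\ (x,y)\in Z.\tag{2.1}$$

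We call $T\subset S$ a *$\delta$-net* if the open balls of radius $\delta$ centered at the points of $T$ cover $S$.

**Proposition 2.1.** *Let $f$ be as above, and let $f_N$ be continuous convex–concave functions converging to $f$ uniformly on compact subsets of $Z$. Let $\delta>0$ and let $T$ be a $\delta$-net. Then, for all sufficiently large $N$,*

$$|V(f_N)-V_S(f_N)|\le\sup_{(a,b)\in T}\ \sup_{\substack{(x,y)\in Z\\ \|(x,y)-(a,b)\|<\delta}}\big[f_N(a,y)-f_N(x,b)\big].\tag{2.2}$$

**Proof.** Let $X_1:=\{x\in X:\operatorname{dist}(x,X^*)\le1\}$, and define $Y_1$ likewise. By (F1), $f_N$ has a saddle point $(x_N,y_N)$ on $X_1\times Y_1$ and a saddle point $(x'_N,y'_N)$ on $X^*\times Y^*$.

Let $(\bar x,\bar y)$ be an accumulation point of $(x_N,y_N)$, and let $(a,b)\in S$. Passing to the limit in $f_N(x_N,y)\le f_N(a,y_N)$ and using (2.1), we get

$$f(\bar x,y)\le f(a,\bar y)\le v^*\le f(\bar x,b)\qquad\text{for all }y\in Y_1.$$

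Thus $b$ is a local, and by concavity a global, maximizer of $f(\bar x,\cdot)$ on $Y$, with maximal value $v^*$. Hence $\bar x\in X^*$, and symmetrically $\bar y\in Y^*$. By compactness, $\operatorname{dist}((x_N,y_N),S)\to0$.

For large $N$, therefore, $X_1\times Y_1$ is a neighborhood of $(x_N,y_N)$ in $Z$. Local optima being global, $(x_N,y_N)$ is a saddle point of $f_N$ on all of $Z$. The saddle point inequalities now give, for every $(a,b)\in S$,

$$\begin{aligned}V(f_N)-V_S(f_N)&\le f_N(a,y_N)-f_N(x'_N,b),\\ V_S(f_N)-V(f_N)&\le f_N(a,y'_N)-f_N(x_N,b).\end{aligned}$$

The union of the balls of the net is an open set containing the compact set $S$, so for large $N$ it contains both $(x'_N,y_N)$ and $(x_N,y'_N)$. Choose $(a,b)\in T$ at distance less than $\delta$ from $(x'_N,y_N)$ in the first inequality, and from $(x_N,y'_N)$ in the second. This gives (2.2). □

To bound the right-hand side of (2.2) for sample averages, we need a linear minorant with mean zero. The next statement is a simple case of the existence of nonanticipativity multipliers. We prove it directly, by the usual argument for the Hahn–Banach sandwich theorem.

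**Proposition 2.2.** *Let $G:Z\times\Xi\to\mathbb R$ be measurable in $\xi$, and convex and Lipschitz in $z$ with a measurable constant $L(\xi)$ satisfying $\mathbb E[L^2]\le\kappa^2$, where $0<\kappa<\infty$. Suppose that $G(s,\cdot)=0$ for some $s\in Z$, and that $\mathbb E[G(z,\xi)]\ge0$ for all $z\in Z$. Then there is a measurable $\zeta:\Xi\to\mathbb R^k$ with $\mathbb E[\zeta]=0$ and $\mathbb E\|\zeta\|^2\le\kappa^2$ such that, for a.e. $\xi$,*

$$G(z,\xi)\ge\zeta(\xi)^{\mathsf T}(z-s)\qquad\text{for all }z\in Z.\tag{2.3}$$

**Proof.** Translate so that $s=0$. On $H:=L_2(P;\mathbb R^k)$ consider the continuous seminorm $p(w):=\kappa\|w-\mathbb Ew\|_H$. Let $\mathcal U$ be the convex set of measurable maps $u:\Xi\to Z$ with finitely many values, and put $\Phi(u):=\mathbb E[G(u(\xi),\xi)]$. For $u\in\mathcal U$ we have $\mathbb Eu\in Z$, so by the Cauchy–Schwarz inequality

$$\Phi(u)\ge\mathbb E[G(\mathbb Eu,\xi)]-\mathbb E\big[L\,\|u-\mathbb Eu\|\big]\ge-p(u).\tag{2.4}$$

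Define the convex function

$$h(w):=\inf_{u\in\mathcal U}\{\Phi(u)+p(w-u)\},\qquad w\in H.$$

By (2.4) and the triangle inequality $h\ge-p$, while the choice $u=0$ gives $h\le p$. So $h$ is finite, $h(0)=0$, and $|h(w)-h(w')|\le p(w-w')$. By (F2) there is $\zeta\in H$ such that

$$\mathbb E[\zeta^{\mathsf T}w]\le h(w)\le p(w)\qquad\text{for all }w\in H.$$

The constant function $w=\mathbb E\zeta$ gives $\mathbb E\zeta=0$, and $w=\zeta$ gives $\|\zeta\|_H\le\kappa$. Finally, take $w=z\mathbf 1_A\in\mathcal U$, with $z\in Z$ and $A\subset\Xi$ measurable. Since $h(w)\le\Phi(w)$,

$$\mathbb E[\mathbf 1_A\,\zeta^{\mathsf T}z]\le\mathbb E[\mathbf 1_A\,G(z,\xi)].$$

As $A$ is arbitrary, the inequality in (2.3) holds a.e. for each fixed $z$. Outside a single null set it then holds on a countable dense subset of $Z$, and by continuity on all of $Z$. □

## 3. Application to minimax stochastic programs

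We return to problems (1.1) and (1.2). The assumptions are those of Shapiro (2008).

**(A1)** $X$ and $Y$ are nonempty closed convex sets, and $F(\cdot,\cdot,\xi)$ is convex–concave for each $\xi\in\Xi$.

**(A2)** The solution set $X^*$ of (1.1) and the solution set $Y^*$ of the dual problem $\max_{y\in Y}\inf_{x\in X}f(x,y)$ are nonempty and bounded.

**(A3)** $F(x,y,\cdot)$ is measurable for each $(x,y)\in X\times Y$.

**(A4)** $\mathbb E[F(x_0,y_0,\xi)^2]<\infty$ for at least one $(x_0,y_0)\in X\times Y$.

**(A5)** For some measurable $c:\Xi\to\mathbb R_+$ with $\mathbb E[c(\xi)^2]<\infty$, for a.e. $\xi$ and all $(x,y),(x',y')\in X\times Y$,

$$|F(x,y,\xi)-F(x',y',\xi)|\le c(\xi)\big(\|x-x'\|+\|y-y'\|\big).$$

After rescaling $c$ and removing a null set from $\Xi$, we may suppose that (A5) holds with Euclidean norms and for every $\xi$. Each $F(x,y,\xi)$ is square integrable, and $f$ is Lipschitz and convex–concave. It is standard that (A2) excludes a duality gap, so that $S=X^*\times Y^*$ is the set of saddle points of $f$. For completeness, this fact and the measurability of $\hat v_N$ are verified in Remark 3.1.

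**Theorem 3.1** (Shapiro, 2008)**.** *Let the sample be iid and let* (A1)–(A5) *hold. Then*

$$\hat v_N=\min_{x\in X^*}\max_{y\in Y^*}\hat f_N(x,y)+o_p(N^{-1/2}).\tag{3.1}$$

*If in addition $X^*=\{x^*\}$ and $Y^*=\{y^*\}$, then $N^{1/2}(\hat v_N-v^*)$ converges in distribution to the normal law with mean zero and variance $\operatorname{Var}[F(x^*,y^*,\xi)]$.*

**Proof.** By the strong law of large numbers, with probability one (w.p.1) $\hat f_N\to f$ on a countable dense subset of $Z$, and the Lipschitz constants $N^{-1}\sum_{j\le N}c(\xi^j)$ stay bounded. Hence, w.p.1, $\hat f_N\to f$ uniformly on compact sets, and Proposition 2.1 applies.

Fix $\delta>0$, and let $T$ be a maximal subset of $S$ with mutual distances at least $\delta$. Then $T$ is a $\delta$-net. The open balls of radius $\delta/2$ about its points are disjoint, so comparing volumes gives $|T|\le(1+2R/\delta)^k$, where $R$ is the radius of a ball containing $S$.

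For $s=(a,b)\in T$ and $z=(x,y)\in Z$, put

$$G_s(z,\xi):=F(x,b,\xi)-F(a,y,\xi).$$

This function is convex and $\sqrt2\,c(\xi)$-Lipschitz in $z$. It vanishes at $z=s$, and its expectation is nonnegative by (2.1). Fix $\kappa>0$, independent of $\delta$ and $s$, with $\kappa^2\ge2\mathbb E[c^2]$. Let $\zeta_s$ be given by Proposition 2.2, and put $\bar\zeta_{s,N}:=N^{-1}\sum_{j\le N}\zeta_s(\xi^j)$. Averaging (2.3) over the sample shows that, w.p.1,

$$\hat f_N(a,y)-\hat f_N(x,b)\le\|\bar\zeta_{s,N}\|\,\|z-s\|\qquad\text{for all }s\in T,\ z\in Z.$$

By Proposition 2.1, w.p.1 we have for all sufficiently large $N$

$$|\hat v_N-V_S(\hat f_N)|\le\delta\max_{s\in T}\|\bar\zeta_{s,N}\|.\tag{3.2}$$

In particular, the probability of (3.2) tends to one.

Let $\varepsilon>0$. If the right-hand side of (3.2) exceeds $\varepsilon N^{-1/2}$, then one of the $k|T|$ coordinates of the vectors $N^{1/2}\bar\zeta_{s,N}$ exceeds $\varepsilon/(\delta\sqrt k)$ in absolute value. By the scalar CLT, each coordinate converges in distribution to a centered normal variable with variance at most $\kappa^2$. The union bound and the normal tail bound give

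$$\limsup_{N\to\infty}\operatorname{Prob}\big\{N^{1/2}|\hat v_N-V_S(\hat f_N)|>\varepsilon\big\}\le2k\Big(1+\frac{2R}{\delta}\Big)^k\exp\Big\{-\frac{\varepsilon^2}{2k\kappa^2\delta^2}\Big\}.$$

The left-hand side does not depend on $\delta$, and the right-hand side tends to zero as $\delta\downarrow0$. This proves (3.1).

If $S=\{(x^*,y^*)\}$, then $V_S(\hat f_N)=\hat f_N(x^*,y^*)$ is an average of iid square integrable variables with mean $v^*$. The last assertion follows from (3.1) and the CLT. □

**Remark 3.1.** We check the two routine facts mentioned before the theorem. Both are immediate when $X$ and $Y$ are compact.

(i) *There is no duality gap.* The set $X^*$ is convex and compact, being a bounded level set of a lower semicontinuous convex function. Define $X_1$ as in the proof of Proposition 2.1. For large $i$, let $(x_i,y_i)$ be a saddle point of $f$ on $X_1\times\{y\in Y:\|y\|\le i\}$, with value $w_i$. For $a\in X^*$ we have $w_i\le f(a,y_i)\le v^*$. Pass to a subsequence with $x_i\to\bar x$. Each $y\in Y$ satisfies $f(x_i,y)\le w_i$ for large $i$, whence

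$$v^*\le\sup_{y\in Y}f(\bar x,y)\le\liminf_{i\to\infty}w_i\le v^*.$$

So $\bar x\in X^*$ and $w_i\to v^*$. For large $i$, the point $x_i$ is then a local, hence global, minimizer of $f(\cdot,y_i)$ on $X$. Thus $\inf_{x\in X}f(x,y_i)=w_i\to v^*$, and the dual value is at least $v^*$. The opposite inequality is weak duality.

(ii) *The value $\hat v_N$ is measurable.* Minimization over a compact set commutes with increasing limits of continuous functions. Therefore

$$\hat v_N=\inf_{i}\,\sup_{j}\ \min_{x\in X,\,\|x\|\le i}\ \max_{y\in Y,\,\|y\|\le j}\hat f_N(x,y),$$

where $i$ and $j$ run over large integers. By continuity, the two inner extrema can be computed over countable dense sets.

## 4. General random perturbations

Shapiro (2008, Theorem 2.1) also treats random convex–concave functions that need not be sample averages, taking a functional limit theorem as a hypothesis. That result follows from Proposition 2.1 without a delta theorem. Let $C(Z)$ denote the space of continuous functions on $Z$ with the sup-norm.

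**Theorem 4.1** (Shapiro, 2008)**.** *Let $X$ and $Y$ be nonempty, convex and compact, and let $\psi\in C(Z)$ be convex–concave with saddle set $S$. Let $\hat\psi_N$ be random elements of $C(Z)$ that are convex–concave w.p.1. Suppose that $0<\tau_N\to\infty$ and that $\Psi_N:=\tau_N(\hat\psi_N-\psi)$ converges in distribution to $\Psi$ in $C(Z)$. Then*

$$V(\hat\psi_N)=V_S(\hat\psi_N)+o_p(\tau_N^{-1}),\tag{4.1}$$

*and $\tau_N(V(\hat\psi_N)-V(\psi))$ converges in distribution to $V_S(\Psi)$.*

**Proof.** Fix $\delta>0$ and apply Proposition 2.1 with $f=\psi$ and $T=S$. Since the approximating sequence there is arbitrary, (2.2) holds for all convex–concave functions in some neighborhood of $\psi$ in $C(Z)$. It therefore holds for $\hat\psi_N$ with probability tending to one. By (2.1),

$$\tau_N\big[\hat\psi_N(a,y)-\hat\psi_N(x,b)\big]\le\Psi_N(a,y)-\Psi_N(x,b)\qquad\text{for }(a,b)\in S,\ (x,y)\in Z.$$

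So, with probability tending to one, $\tau_N|V(\hat\psi_N)-V_S(\hat\psi_N)|\le\omega_\delta(\Psi_N)$, where $\omega_\delta(\phi):=\sup_{\|z-z'\|\le\delta}|\phi(z)-\phi(z')|$. The functional $\omega_\delta$ is continuous on $C(Z)$. Hence, for $\varepsilon>0$,

$$\limsup_{N\to\infty}\operatorname{Prob}\big\{\tau_N|V(\hat\psi_N)-V_S(\hat\psi_N)|\ge\varepsilon\big\}\le\operatorname{Prob}\{\omega_\delta(\Psi)\ge\varepsilon\}.$$

Since $\Psi$ has uniformly continuous paths, letting $\delta\downarrow0$ proves (4.1). Finally, $\psi$ equals $V(\psi)$ on $S$, so $\tau_N(V_S(\hat\psi_N)-V(\psi))=V_S(\Psi_N)$. This converges in distribution to $V_S(\Psi)$ because $V_S$ is continuous on $C(Z)$. Together with (4.1), this gives the last assertion. □
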